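\documentclass[12pt]{article}
\usepackage[hmargin=2cm,vmargin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,parskip}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sDe}{\mathscr{D}^{\mathrm{eff}}}
\newcommand{\Ds}{D^{\mathrm{short}}}
\newcommand{\Dl}{D^{\mathrm{long}}}
\newcommand{\SIZE}{\mathsf{SIZE}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Necessary and Sufficient Condition for Mismatched Training
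Distributions to Help When Learning Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An efficient learner may do better when its training data do not follow the
test distribution. P\'erez-Guijarro proved that, if one-way functions exist,
some concept class is efficiently learnable from a suitable training
distribution but not from the test distribution, and asked whether the
assumption is necessary. We determine the exact assumption: such a class exists
if and only if polynomial-size circuits are not PAC learnable in polynomial
time. No restriction is placed on the class or on the distributions. The main
step is a polynomial-time reduction from agnostic learning of circuits to
noiseless learning of circuits. Moreover, if the phenomenon occurs at all, it
occurs for Horn entailment, with one fixed training distribution on clauses of
at most three literals. For samplable distributions and concepts with
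polynomial-size circuits, the exact assumption is hardness of learning under the
uniform distribution. It follows that the phenomenon occurs if graph isomorphism
is not in $\mathsf{BPP}$, and that it occurs relative to an oracle for which no
one-way function exists.
\end{abstract}

\section{Introduction}

Most guarantees in supervised learning are proved for training and test inputs
that come from one distribution. A difference between the two is normally
treated as a defect, to be corrected by reweighting \cite{shimodaira} or paid
for in the error bound \cite{bendavid}. For particular learning methods,
however, a mismatch can lower the test error \cite{gonzalez,canatar}.

P\'erez-Guijarro \cite{source} showed that this benefit can survive the choice
of the best efficient learner. If one-way functions exist, some class is
learnable in polynomial time from a suitable training distribution and is not
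learnable from the test distribution, and both distributions can be taken
efficiently samplable. That paper asks whether one-way functions are necessary,
and whether there are natural examples. Medvedev et al.\ \cite{medvedev} study
the same effect under the name of positive distribution shift. They learn all
circuits from training distributions that depend on the target, and juntas and
noisy parities from training distributions that do not. The latter examples are
natural, but their hardness rests on specific conjectures, such as the
subexponential hardness of learning with errors used by Vardi \cite{vardi} for
juntas.

All of these results give sufficient conditions, and there are two obstacles to
a converse. First, the known implication from hardness of learning to one-way
functions \cite{bfkl} concerns randomly generated targets, whereas the
definition in \cite{source} quantifies over all targets. Second, a class that is
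learnable from some training distribution need not have small circuits. Its
concepts are only approximated by small circuits, so learning them from the test
distribution calls for an agnostic learner \cite{kss}. The general reduction
from agnostic to noiseless learning in \cite{hopkins} controls the sample size,
but does not run in polynomial time.

In this work, we prove that a mismatch can help \emph{if and only if} circuits
are not PAC learnable. The main theorem of \cite{source} thus holds under an
assumption that cannot be weakened further. To obtain the converse, we show that
a polynomial-time PAC learner for circuits yields a polynomial-time agnostic
learner for circuits, which to our knowledge is new. We also show that a single
natural class exhibits the effect whenever any class does, and that no
relativizing argument can prove one-way functions necessary.

Section \ref{sec:def} fixes the learning models. Section \ref{sec:main} gives
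the two characterizations and their consequences, and Section \ref{sec:con}
lists what remains open. The longer proofs are in the appendices.

\section{Notation and Definitions}\label{sec:def}

An \emph{efficient algorithm} is a probabilistic Turing machine that halts in
polynomial time on every input. Polynomials have nonnegative integer
coefficients. A concept class is a sequence $\cC=\{\cC_n\}$ of sets of functions
$\{0,1\}^n\to\{0,1\}$. A sequence $D=\{D_n\}$ of distributions on $\{0,1\}^n$ is
\emph{samplable} if an efficient algorithm outputs a sample of $D_n$ on input
$1^n$. The uniform sequence is $U$. We write
$\cT^c_S=\{(x_i,c(x_i))\}_{i=1}^S$ for a training set with i.i.d.\ inputs.
Probabilities include the training set and the coins of the algorithm.

\begin{definition}[\cite{source}]\label{def:inf}
A sequence $D^T$ is \emph{sufficiently informative} for $(\cC,D^E)$ if there are
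an efficient algorithm $\cA$ and a polynomial $p$ such that, for all $n,m$ and
$c\in\cC_n$,
\[
\PP\big(\cA(x,\cT^c_{p(n,m)},1^m)\ne c(x)\big)\le \frac1m ,
\]
where $x\sim D^E_n$ and the training inputs follow $D^T_n$. These sequences form
the set $\sD(\cC,D^E)$, and the samplable ones form $\sDe(\cC,D^E)$.
\end{definition}

Let $\SIZE_n(s)$ be the set of functions on $\{0,1\}^n$ computed by circuits with
at most $s$ gates, each an arbitrary Boolean function of two wires. A class
\emph{has small circuits} if $\cC_n\subseteq\SIZE_n(s(n))$ for some polynomial
$s$. For a distribution $P$ on $\{0,1\}^n\times\{0,1\}$, put
\[
\opt_s(P):=\min_{c\in\SIZE_n(s)}\PP_{(x,y)\sim P}(c(x)\ne y).
\]

\begin{definition}\label{def:pac}
Consider an efficient algorithm $\cB$ that receives $1^s$, $1^m$, a set of $N$
independent examples from $P$, and the input $x$ of a fresh pair $(x,y)\sim P$.
Its error is the probability that it does not output $y$. Circuits are
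\begin{enumerate}[(a)]
\item \emph{agnostically learnable} if, for some $\cB$ and some polynomial
$N=q(n,s,m)$, the error is at most $\opt_s(P)+1/m$ for all $n,s,m,P$;
\item \emph{PAC learnable} if this is required only when $\opt_s(P)=0$;
\item \emph{weakly learnable} if, for some $\cB$ without the input $1^m$ and some
polynomial $N=q(n,s)$, the error is at most $1/2-1/N$ whenever $\opt_s(P)=0$.
\end{enumerate}
We add ``under $U$'' if only distributions $P$ with uniform $x$ are considered.
\end{definition}

Condition (b) is the prediction form of Valiant's model \cite{valiant}, and is
equivalent to the form in which the learner outputs a circuit \cite{hklw}.
Clearly (a) implies (b), and (b) implies (c).

Our natural example comes from the setting of learning from entailment
\cite{frazier}. Let $v=\lfloor n/2\rfloor$ and $[v]=\{1,\dots,v\}$. We read the
first two blocks of $v$ bits of $x\in\{0,1\}^n$ as a set of premises
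$A(x)\subseteq[v]$ and a set of conclusions $B(x)\subseteq[v]$. A \emph{rule} is
a triple $(i,j,k)\in[v]^3$, meaning ``$i$ and $j$ imply $k$''. For a set
$\varphi$ of rules, $\cl_\varphi(A)$ is the smallest superset of $A$ that is
closed under $\varphi$.

\begin{definition}
The \emph{Horn entailment class} $\cH_n$ consists of the functions $c_\varphi$,
$\varphi\subseteq[v]^3$, where
\[
c_\varphi(x)=1\iff \cl_\varphi(A(x))\cap B(x)\neq\emptyset .
\]
\end{definition}

In words, $c_\varphi(x)$ tells whether $\varphi$ entails the clause
$\bigwedge A(x)\to\bigvee B(x)$. Closures are computable in polynomial time, so
$\cH$ has small circuits. We use two samplable sequences of distributions.
\begin{itemize}
\item $\Ds_n$ draws $i,j,k\in[v]$ independently, each by reducing a random
$\lceil\log_2v\rceil$-bit integer modulo $v$, and outputs the string with
$A=\{i,j\}$ and $B=\{k\}$.
\item $\Dl_n$ is the law of $e_n(z)$ for uniform $z\in\{0,1\}^d$, where
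$d=\lfloor n/10\rfloor$ and $e_n(z)$ is the string with
$A=\{2i-1+z_i:i\in[d]\}$ and $B=\{v\}$.
\end{itemize}
An unused last bit is set to $0$. When $v=0$, respectively $d=0$, the
distribution is the point mass at $0^n$.

\section{When Identical Distributions for Training and Testing Are Not
Enough}\label{sec:main}

One might expect the benefit of a mismatch to depend on cryptographic hardness,
or to come in many degrees. The first result shows that it depends only on the
hardness of learning, and that any example implies an extreme one.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item Some pair $(\cC,D^E)$ satisfies $\sD(\cC,D^E)\ne\emptyset$ and
$D^E\notin\sD(\cC,D^E)$.
\item Circuits are not PAC learnable.
\item There are a sequence $D^E$ and concepts $c_n\in\cH_n$ such that
$\Ds\in\sDe(\cH,D^E)$, while for every efficient $\cA$, polynomial $p$ and
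$k\in\mathbb N$,
\begin{equation}\label{eq:hard}
\PP\big(\cA(x,\cT^{c_n}_{p(n)})=c_n(x)\big)<\frac12+\frac1{n^k}
\end{equation}
for infinitely many $n$, when $x$ and the training inputs follow $D^E_n$.
\end{enumerate}
\end{theorem}

One-way functions imply (ii) \cite{ggm,hill}, so Theorem \ref{thm:main} contains
Theorem 1 of \cite{source}. The implication from (ii) to (i) is close to Lemmas 1
and 2 of that paper, although the training distribution used there encodes
advice about the target and $\Ds$ does not. The substantial new implication is
from (i) to (ii). The proof uses three lemmas.

\begin{lemma}\label{lem:approx}
For every efficient algorithm $\cA$ there is a polynomial $r$ with the following
property. If $(x,y)\sim P$, and $\cT$ is any random list of $S$ labeled examples
that is independent of $(x,y)$, then
\[
\opt_{r(n,S,m)}(P)\le\PP\big(\cA(x,\cT,1^m)\ne y\big).
\]
\end{lemma}

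\begin{proof}
By averaging, $\cT$ and the coins of $\cA$ can be fixed without increasing the
error. What remains is a deterministic computation on $x$ of length polynomial
in $n,S,m$, which a circuit of polynomial size simulates.
\end{proof}

Lemma \ref{lem:approx} does not allow a PAC learner to be applied directly. A
circuit with error $1/m$ has a size that grows with $m$. The learner may then
request far more than $m$ examples, and some of them will contradict the
circuit. The next lemma removes this difficulty.

\begin{lemma}\label{lem:agn}
If circuits are weakly learnable, then they are agnostically learnable. Hence
conditions (a), (b) and (c) of Definition \ref{def:pac} are equivalent.
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{app:agn}.
\end{proof}

\begin{lemma}\label{lem:horn}
The class $\cH$ has the following properties.
\begin{enumerate}[(a)]
\item $\Ds\in\sDe(\cH,D^E)$ for every $D^E$.
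\item If $d=\lfloor n/10\rfloor\ge1$ and $g\in\SIZE_d(d)$, then some $c\in\cH_n$
satisfies $c(e_n(z))=g(z)$ for all $z$.
\item If circuits are not weakly learnable, then there are $D^E$ and
$c_n\in\cH_n$ such that, for every efficient $\cA$, polynomial $p$ and $k$,
inequality \eqref{eq:hard} holds for infinitely many $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{app:horn}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i)$\Rightarrow$(ii). Suppose that circuits are PAC learnable, and let $\cB$ be
the agnostic learner of Lemma \ref{lem:agn}. Let $(\cA,p)$ witness
$D^T\in\sD(\cC,D^E)$. For $c\in\cC_n$, let $P$ be the law of $(x,c(x))$ with
$x\sim D^E_n$. Lemma \ref{lem:approx} gives $\opt_s(P)\le1/(2m)$ for
$s=r(n,p(n,2m),2m)$. Run with parameters $s$ and $2m$ on examples from $P$, the
algorithm $\cB$ has error at most $1/m$. Its time and sample size are polynomial
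in $n$ and $m$. Thus $D^E\in\sD(\cC,D^E)$, and (i) fails.

(ii)$\Rightarrow$(iii). By Lemma \ref{lem:agn}, circuits are not weakly
learnable. Apply parts (a) and (c) of Lemma \ref{lem:horn}.

(iii)$\Rightarrow$(i). If $D^E\in\sD(\cH,D^E)$, then taking $m=4$ gives success
probability at least $3/4$ for all $n$. This contradicts \eqref{eq:hard} with
$k=1$.
\end{proof}

The first implication proves more than is needed. If circuits are PAC learnable,
matched training is optimal up to polynomial overhead, even with noisy labels
and even against training data chosen with knowledge of the target.

\begin{corollary}\label{cor:opt}
Suppose that circuits are PAC learnable. For every efficient $\cA$ there is an
efficient $\cA'$ such that, for all $P,\cT,S,m$ as in Lemma \ref{lem:approx}, the
algorithm $\cA'$, given $1^S$, $1^m$ and $\mathrm{poly}(n,S,m)$ examples from $P$,
has error at most $\PP(\cA(x,\cT,1^m)\ne y)+1/m$.
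\end{corollary}

\begin{proof}
Run the learner of Lemma \ref{lem:agn} with $s=r(n,S,m)$.
\end{proof}

The test distribution in Theorem \ref{thm:main} need not be samplable. We now
require both distributions to be samplable, as in Theorem 2 of \cite{source}. We
consider classes with small circuits, which include the class constructed there.

\begin{theorem}\label{thm:eff}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item Some class $\cC$ with small circuits and some samplable $D^E$ satisfy
$\sDe(\cC,D^E)\neq\emptyset$ and $D^E\notin\sDe(\cC,D^E)$.
\item Circuits are not PAC learnable under $U$.
\item Statement (i) holds with $\cC=\cH$ and $D^E=\Dl$.
\item Statement (i) holds with $D^E=U$.
\end{enumerate}
\end{theorem}

The necessity of (ii) comes from the following lemma.

\begin{lemma}\label{lem:samp}
Let $D$ be samplable. If circuits are PAC learnable under $U$, then
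$D\in\sD(\cC,D)$ for every class $\cC$ with small circuits. If they are
agnostically learnable under $U$, the same holds for every class $\cC$ with
$\sD(\cC,D)\neq\emptyset$.
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{app:samp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Lemma \ref{lem:samp} gives (i)$\Rightarrow$(ii), and each of (iii) and (iv)
implies (i).

(ii)$\Rightarrow$(iii). We have $\Ds\in\sDe(\cH,\Dl)$ by Lemma
\ref{lem:horn}(a). Suppose that $\Dl$ is also sufficiently informative. Given
uniform examples of $g\in\SIZE_{d_0}(s)$, put $d=d_0+s$ and $n=10d$. Extend every
input, including the test input, to length $d$ with fresh random bits, and apply
$e_n$. By Lemma \ref{lem:horn}(b), we obtain examples of a concept in $\cH_n$
under $\Dl_n$. The learner for $\cH$ therefore learns circuits under $U$,
contrary to (ii).

(ii)$\Rightarrow$(iv). We write a description of the target into its truth
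table, as in \cite{source}. For $n$ at least a constant $n_0$, we have
$n^2\le2^n$, and every circuit $g$ with $n$ inputs and at most $n$ gates has a
standard description padded to $n^2$ bits. Let $\tilde g$ list this description
on the first $n^2$ strings and agree with $g$ elsewhere. Let $\cC_n$ consist of
all these $\tilde g$, and let $\cC_n=\{0\}$ for $n<n_0$. This class has small
circuits.

Reducing a random $\lceil\log_2n^2\rceil$-bit integer modulo $n^2$ gives each of
the first $n^2$ strings probability at least $1/(2n^2)$. Then $2n^2(2n+m)$
examples reveal the whole description, except with probability
$n^2e^{-2n-m}\le1/m$. Hence $\sDe(\cC,U)\ne\emptyset$.

Suppose that $(\cA,p)$ witnesses $U\in\sD(\cC,U)$. Choose $n_1\ge n_0$ such that
$2n^3(p(n,2n)+1)\le2^n$ for all $n\ge n_1$. Given uniform examples of
$g\in\SIZE_d(s)$ and an accuracy parameter $m$, put $n=d+s+m+n_1$. Extend all
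inputs to length $n$ with random bits, and run $\cA$ with parameter $2m$. The
probability that some training or test input is among the first $n^2$ strings is
at most $(p(n,2m)+1)n^22^{-n}\le1/(2m)$. Outside this event, $g$ and $\tilde g$
give the same labels. So $g$ is predicted with error at most $1/m$, contrary to
(ii).
\end{proof}

We can now address the necessity of one-way functions.

\begin{corollary}\label{cor:owf}
\leavevmode
\begin{enumerate}[(a)]
\item If some language outside $\mathsf{BPP}$ has a zero-knowledge proof, then
all statements in Theorems \ref{thm:main} and \ref{thm:eff} hold. In particular,
they hold if graph isomorphism is not in $\mathsf{BPP}$.
\item If $\mathsf{NP}\subseteq\mathsf{BPP}$, then all of them fail.
\item Relative to some oracle, no one-way function exists and statement (iv) of
Theorem \ref{thm:eff} holds. The conclusions of Theorems 1 and 2 of
\cite{source} therefore hold relative to this oracle.
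\end{enumerate}
\end{corollary}

\begin{proof}
(a) Such a language yields an auxiliary-input one-way function \cite{ow}. This in
turn yields auxiliary-input pseudorandom functions, and hence circuits that are
not PAC learnable, even under $U$ \cite{abx}. Graph isomorphism has a
zero-knowledge proof \cite{gmw}.

(b) A circuit of size $s$ consistent with the sample can then be found
efficiently, so circuits are PAC learnable by Occam's razor \cite{occam}.

(c) Xiao \cite{xiao} gives an oracle relative to which polynomial-size oracle
circuits are not PAC learnable under $U$, while one-way functions do not exist,
even with auxiliary input. Our proof of (ii)$\Rightarrow$(iv) only describes and
evaluates circuits. It therefore applies to oracle circuits, with each oracle
gate counted according to its fan-in.
\end{proof}

\section{Conclusions}\label{sec:con}

Exactly one of two situations holds. If circuits are PAC learnable, no choice of
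training data improves on the test distribution by more than a polynomial amount
of resources. If they are not, Horn entailment is learned exactly from short
clauses, while under some test distribution matched training does not even give
a weak learner. One-way functions place us in the second situation, but no
relativizing proof can derive them from it.

Two questions remain. Theorem \ref{thm:eff} assumes small circuits. For arbitrary
classes and samplable distributions, we have shown that hardness of PAC learning
under $U$ is sufficient and that hardness of agnostic learning under $U$ is
necessary (Lemma \ref{lem:samp}). We do not know whether these conditions
coincide, because the reduction in Lemma \ref{lem:agn} changes the input
distribution. Also, our learners are uniform machines, as in \cite{source}, and
it would be interesting to treat learners that take advice depending on the test
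distribution.

\begin{appendices}

\section{Proof of Lemma \ref{lem:agn}}\label{app:agn}

In this appendix, labels and circuit outputs are written as $\pm1$, and
$\sgn(0)=1$. The error of a $\pm1$-valued function $h$ is then
$(1-\EE[yh(x)])/2$.

The idea is to mask many copies of one random bit with noisy labels. Any circuit
that correlates with the labels recovers the bit by a majority vote, with
exponentially small error. Recovering the bit is therefore a noiseless learning
problem, and a learner that solves it must be able to tell true labels from
negated ones.

The masking is the repetition code used by Maurer \cite{maurer} for key
agreement. Applying a learner to a decryption function goes back to Kearns and
Valiant \cite{kv}. The hybrid step is of the kind used to pass from refutation to
learning in \cite{vadhan,kl}.

\begin{lemma}\label{lem:weak}
Suppose that circuits are weakly learnable. There are an efficient algorithm
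$\cW$ and a power of two $\rho=\rho(n,s,k)$, computable in time
$\mathrm{poly}(n,s,k)$ and satisfying $1/\mathrm{poly}(n,s,k)\le\rho\le1/k$, with
the following property. Given $1^s$, $1^k$ and $\mathrm{poly}(n,s,k)$ examples
from any $P$, the algorithm outputs a function $h:\{0,1\}^n\to\{-1,0,1\}$ that can
be evaluated in time $\mathrm{poly}(n,s,k)$. If $\EE_P[yc(x)]\ge1/k$ for some
$c\in\SIZE_n(s)$, then
\[
\EE_h\,\EE_P[yh(x)]\ge\rho .
\]
\end{lemma}

\begin{proof}
Let $(\cB,q)$ be the weak learner. For odd $t$ and $c\in\SIZE_n(s)$, define a
function of $t(n+1)$ bits by
\[
F_c\big((x_1,w_1),\dots,(x_t,w_t)\big):=\sgn\Big(\sum_{i=1}^tw_ic(x_i)\Big),
\qquad w_i\in\{\pm1\}.
\]
Majority has circuits of linear size, so $F_c$ has at most $\sigma:=t(s+\kappa)$
gates for an absolute constant $\kappa$. Put
\[
u=K(n+s+k),\qquad t=2k^2u+1,\qquad N=q\big(t(n+1),\sigma\big),
\]
where $K$ is a positive integer. Since $n,s,k\le u$ and $u\ge3$, we have
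$2N(N+1)\le u^{a}$ for a constant $a$ that does not depend on $K$. Fix $K$ so
large that $u^a\le e^u$ for all $u\ge K$. Then
\begin{equation}\label{eq:t}
(N+1)\,e^{-t/(2k^2)}\le\frac1{2N}.
\end{equation}

A \emph{masked example} is a pair $(z,b)$, where $b$ is a uniform sign and
\[
z=\big((x_1,by_1),\dots,(x_t,by_t)\big)
\]
for independent $(x_i,y_i)\sim P$. Let $P^-$ be the law of $(x,-y)$. The algorithm
$\cW$ proceeds as follows.
\begin{enumerate}[(1)]
\item Draw a set $\cT$ of $N$ independent masked examples, coins $\omega$ for
$\cB$, and a uniform index $i\in[t]$.
\item Draw $\zeta_1,\dots,\zeta_{i-1}$ from $P$ and $\zeta_{i+1},\dots,\zeta_t$ from
$P^-$, all independently.
\item Output $h(x)=\frac12\big(g(x,1)-g(x,-1)\big)$, where
\[
g(x,w):=\cB\big((\zeta_1,\dots,\zeta_{i-1},(x,w),\zeta_{i+1},\dots,\zeta_t),
\cT,1^\sigma;\omega\big).
\]
\end{enumerate}

Assume that $\EE_P[yc(x)]\ge1/k$. For a masked example,
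$F_c(z)=b\,\sgn(\sum_iy_ic(x_i))$, so Hoeffding's inequality gives
$\PP(F_c(z)\ne b)\le e^{-t/(2k^2)}$.

Let $(z,b)$ be one more masked example, independent of $\cT$. If all $N+1$ labels
were replaced by the values of $F_c$, the examples would be i.i.d.\ and labeled
by a circuit of size $\sigma$. The learner $\cB$ would then be correct with
probability at least $1/2+1/N$. By \eqref{eq:t}, the replacement changes some
label with probability at most $1/(2N)$. Hence $\cB$ outputs $b$ with probability
at least $1/2+1/(2N)$, that is,
\begin{equation}\label{eq:adv}
\EE\big[b\,\cB(z,\cT,1^\sigma)\big]\ge\frac1N .
\end{equation}

For $0\le j\le t$, let $\alpha_j$ be the mean of $\cB(z,\cT,1^\sigma)$ when
$z\sim P^{\otimes j}\otimes(P^-)^{\otimes(t-j)}$ is independent of $\cT$.
Conditioning on $b$ in \eqref{eq:adv} gives $(\alpha_t-\alpha_0)/2\ge1/N$. Given
the index $i$ chosen in step (1), and for a fresh pair $(x,y)\sim P$,
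\[
\alpha_i-\alpha_{i-1}=\EE\big[g(x,y)-g(x,-y)\mid i\big]
=2\,\EE\big[yh(x)\mid i\big].
\]
Averaging over $i$ yields $\EE[yh(x)]=(\alpha_t-\alpha_0)/(2t)\ge1/(tN)$. Let
$\rho$ be the largest power of two not exceeding $1/(tN)$. Since $t\ge k$, we
have $\rho\le1/k$.
\end{proof}

It remains to boost $\cW$. We use the relabeling method of Kalai and Kanade
\cite{kk} and Feldman \cite{feldman}, and include the argument for completeness.

\begin{proof}[Proof of Lemma \ref{lem:agn}]
Given $n,s,m$ and examples from $P$, put
\[
\gamma=\frac1{4m},\qquad \rho=\rho(n,s,4m)\le\gamma,\qquad
J=\frac4{\rho^2}+1,\qquad R=\frac2\rho\lceil\log_2(4mJ)\rceil.
\]
The algorithm maintains a function $f:\{0,1\}^n\to[-1,1]$, initially $0$, whose
values are multiples of $\rho/2$. Let $P_f$ be the law of $(x,w)$, where
$(x,y)\sim P$ and $w$ is a random sign with conditional mean $(y-f(x))/2$. Since
$\rho$ is a power of two, $w$ can be generated exactly with fair coins. For
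$h:\{0,1\}^n\to[-1,1]$, write
\[
\Gamma_f(h):=\EE_{P_f}[wh(x)]=\tfrac12\,\EE_P\big[(y-f(x))h(x)\big].
\]
Each of at most $J$ rounds consists of the following steps.
\begin{enumerate}[(1)]
\item Run $\cW$ independently $R$ times on $P_f$, with $k=4m$. The
\emph{candidates} are the $R$ outputs and the function $-\sgn f$.
\item Estimate $\Gamma_f(h)$ for every candidate $h$ from fresh examples.
\item If some candidate $h$ has an estimate of at least $3\rho/8$, replace $f$ by
$f+\frac\rho2h$, truncated to $[-1,1]$. Otherwise stop and predict with $\sgn f$.
\end{enumerate}
If no round stops, the prediction is arbitrary. A value $f(x)$ is computed by
replaying the updates in order, which takes polynomial time.

Call a round \emph{bad} if either of the following occurs.
\begin{itemize}
\item Some estimate is off by more than $\rho/8$.
\item Some $c\in\SIZE_n(s)$ has $\Gamma_f(c)\ge\gamma$, but every candidate has
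$\Gamma_f(h)<\rho/2$.
\end{itemize}
Condition on the earlier rounds. By Hoeffding's inequality, polynomially many
examples in step (2) make the probability of the first event at most $1/(4mJ)$.
If a circuit $c$ as in the second event exists, Lemma \ref{lem:weak} gives
$\EE_h\Gamma_f(h)\ge\rho$ for each run of $\cW$. As $\Gamma_f(h)\le1$, each run has
$\Gamma_f(h)\ge\rho/2$ with probability at least $\rho/2$. The second event thus
has probability at most $(1-\rho/2)^R\le1/(4mJ)$. Altogether, some round is bad
with probability at most $1/(2m)$. Assume from now on that none is.

Let $\Phi=\EE_P(y-f(x))^2$, which starts at $1$. Every update uses a candidate
with $\Gamma_f(h)\ge\rho/4$, and truncation does not increase $\Phi$. The change
in $\Phi$ is therefore at most
\[
-\rho\,\EE_P[(y-f)h]+\frac{\rho^2}4=-2\rho\,\Gamma_f(h)+\frac{\rho^2}4
\le-\frac{\rho^2}4 .
\]
So there are at most $4/\rho^2$ updates, and some round stops.

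In that round all candidates have $\Gamma_f(h)<\rho/2$. In particular
$\Gamma_f(-\sgn f)<\gamma$. Since the round is not bad, also $\Gamma_f(c)<\gamma$
for every $c\in\SIZE_n(s)$. These two inequalities say that
\[
\EE[y\sgn f]>\EE|f|-2\gamma,\qquad
\EE[yc]<\EE[fc]+2\gamma\le\EE|f|+2\gamma .
\]
Hence $\EE[y\sgn f]>\EE[yc]-4\gamma$ for every such $c$, and $\sgn f$ has error at
most $\opt_s(P)+2\gamma$. Adding the probability of a bad round bounds the total
error by $\opt_s(P)+1/m$.
\end{proof}

\section{Proof of Lemma \ref{lem:horn}}\label{app:horn}

Part (b) is the standard simulation of a circuit by Horn rules; see \cite{pw} for
reductions of this kind between prediction problems. Part (c) adapts the
diagonalization of \cite{advice,source}, choosing the distribution together with
the concept.

\begin{proof}
(a) The case $n=1$ is trivial, so let $n\ge2$. The learner draws $n^3(3n+m)$
examples from $\Ds_n$. It forms the set $\psi$ of all triples $(i,j,k)$ for which
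the string with $A=\{i,j\}$ and $B=\{k\}$ has appeared with label $1$, and
predicts with $c_\psi$.

Let $c_\varphi$ be the target. Each triple is drawn with probability at least
$n^{-3}$, so all triples are drawn except with probability
$n^3e^{-3n-m}\le1/m$. In that case $\varphi\subseteq\psi$, so every $\psi$-closed
set is $\varphi$-closed. Conversely, each $(i,j,k)\in\psi$ satisfies
$k\in\cl_\varphi(\{i,j\})$, so every $\varphi$-closed set is $\psi$-closed. Thus
$c_\psi=c_\varphi$ on all inputs, and the error is at most $1/m$ under any test
distribution.

(b) Number the wires of a circuit for $g$ by elements of $[2d]$, with the inputs
first. For a wire $w$ and a bit $\beta$, let $\langle w,\beta\rangle$ be the
variable $2w-1+\beta$. These variables are at most $4d<5d\le v$. For each gate
$w=\theta(w_1,w_2)$ and all bits $\beta_1,\beta_2$, put into $\varphi$ the rule
\[
\big(\langle w_1,\beta_1\rangle,\ \langle w_2,\beta_2\rangle,\
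\langle w,\theta(\beta_1,\beta_2)\rangle\big).
\]
Add the rule $(\langle o,1\rangle,\langle o,1\rangle,v)$, where $o$ is the output
wire.

Fix $z$. Let $Z$ consist of the variables $\langle w,\beta\rangle$ such that wire
$w$ carries $\beta$ on input $z$, together with $v$ if $g(z)=1$. The set $Z$
contains $A(e_n(z))$ and is $\varphi$-closed. By induction along the circuit, it
is contained in $\cl_\varphi(A(e_n(z)))$. So $Z$ equals this closure, and
$c_\varphi(e_n(z))=g(z)$.

(c) Fix $(\cA,p,k)$. We claim that, for infinitely many $n$, some distribution on
$\{0,1\}^n$ and some concept in $\cH_n$ satisfy \eqref{eq:hard}. Otherwise there is
$n_0$ such that $\cA$ succeeds with probability at least $1/2+n^{-k}$ for all
$n\ge n_0$, all distributions and all concepts in $\cH_n$. Given examples of
$g\in\SIZE_{d_0}(s)$ under any distribution, put $d=d_0+s+n_0$ and $n=10d$. Pad
all inputs with zeros to length $d$ and apply $e_n$. By part (b), $\cA$ then
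predicts $g$ with probability at least $1/2+n^{-k}$. This is a weak learner for
circuits with $q(d_0,s)=p(n)+n^k$, where surplus examples are ignored. The
contradiction proves the claim.

There are countably many triples $(\cA,p,k)$. List them so that each occurs
infinitely often. By the claim, we can choose $n_1<n_2<\cdots$, distributions
$D^E_{n_i}$ and concepts $c_{n_i}\in\cH_{n_i}$ such that \eqref{eq:hard} holds for
the $i$th triple at length $n_i$. At all other lengths, choose $D^E_n$ and
$c_n\in\cH_n$ arbitrarily.
\end{proof}

\section{Proof of Lemma \ref{lem:samp}}\label{app:samp}

We learn the target as a function of the coins of the sampler, following the
method of Binnendyk et al.\ \cite{binnendyk}.

A polynomial-time computable function $F$ is \emph{infinitely-often one-way} if no
efficient algorithm finds a preimage of $F(u)$, for $u\sim U_\ell$, with
inverse-polynomial probability at all sufficiently large $\ell$. We use the
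following standard results in their infinitely-often form. This form holds
because the reductions turn an adversary that succeeds at all large lengths into
one that also succeeds at all large lengths.

\begin{theorem}[\cite{hill,ggm} for (a), \cite{il} for (b)]\label{thm:crypto}
\leavevmode
\begin{enumerate}[(a)]
\item If an infinitely-often one-way function exists, there is a polynomial-time
computable family $f_j:\{0,1\}^\ell\to\{0,1\}$, $j\in\{0,1\}^\ell$, such that no
efficient oracle algorithm distinguishes $f_j$, for uniform $j$, from a random
function with advantage at least $1/5$ at all large $\ell$.
\item If none exists, then for every polynomial-time computable $F$ there are an
efficient algorithm $I$ and a constant $\ell_0$ such that, for $\ell\ge\ell_0$ and
$u\sim U_\ell$, the pairs $(u,F(u))$ and $(I(1^\ell,F(u)),F(u))$ are within total
variation distance $1/\ell$.
\end{enumerate}
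\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:samp}]
Under either hypothesis, circuits are PAC learnable under $U$. For any
polynomial-time computable family $\{f_j\}$, the learner with $m=4$ predicts $f_j$
at a fresh uniform point with probability at least $3/4$. It predicts a random
function with probability at most $1/2+\mathrm{poly}(\ell)2^{-\ell}$. By Theorem
\ref{thm:crypto}(a), no infinitely-often one-way function exists, so part (b)
applies.

Let $G_n:\{0,1\}^{\lambda(n)}\to\{0,1\}^n$ map the coins of the sampler for $D_n$
to its output, where $\lambda(n)\ge n$ is a polynomial. If $u$ has length
$\ell=a^2+n$ with $n\ge1$ and $a\ge\lambda(n)$, let $F(u)$ be $G_n$ applied to the
first $\lambda(n)$ bits of $u$. This is well defined, since
$a=\lfloor\sqrt\ell\rfloor$. At other lengths let $F(u)=u$.

Given $n$ and $k$, apply $I$ with $a=\lambda(n)+k+\ell_0$, and keep the first
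$\lambda(n)$ bits of its output. This defines a randomized map $I_k$, computable
in time $\mathrm{poly}(n,k)$. For every function $c$ on $\{0,1\}^n$,
\begin{equation}\label{eq:tv}
d_{TV}\Big(\big(I_k(x),c(x)\big),\ \big(u,c(G_n(u))\big)\Big)\le\frac1k,
\qquad x\sim D_n,\quad u\sim U_{\lambda(n)} .
\end{equation}

We next learn $c\circ G_n$ under $U$, for $c\in\cC_n$, with error at most
$1/(2m)$. If $\cC$ has small circuits, then $c\circ G_n$ has circuits of size
$\mathrm{poly}(n)$, and we use the PAC learner with parameter $2m$. If
$\sD(\cC,D)\ne\emptyset$, Lemma \ref{lem:approx} shows that $c\circ G_n$ is within
$1/(4m)$, under $U$, of a circuit of size $\mathrm{poly}(n,m)$. We then use the
agnostic learner with parameter $4m$. In both cases the number $N$ of examples is
polynomial in $n$ and $m$.

Finally, given training and test inputs from $D_n$, replace each input $x$ by
$I_k(x)$, with independent coins and $k=2m(N+1)$, and run this learner. By
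\eqref{eq:tv}, the $N+1$ labeled pairs are jointly within distance $1/(2m)$ of
independent uniform examples of $c\circ G_n$. The error is therefore at most
$1/m$, and $D\in\sD(\cC,D)$.
\end{proof}

\end{appendices}

\end{document}
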